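# A sharp receptive field threshold for detecting directional dynamics in price series

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines how long the receptive field of a globally pooled convolutional neural network (CNN) must be before the network can recover the order of large price movements. Prices follow a random walk on a tick grid, or a local alternative to it, and the depth, width and weights of the network are unrestricted. For windows of length $T$, the threshold is $3\log T/\{2\log(1/\rho)\}$ up to a bounded additive term, where $\rho$ is the probability that two independent returns coincide. Above it, the network can recover the whole window and attain the Bayes risk. Below it, the best network is asymptotically no better than the best rule based on the histogram of prices and the final price. In deciding whether the maximum drawup exceeds the maximum drawdown, the smallest error tends to $3/2-2\log 2\approx0.114$ below the threshold and to zero above it. Short receptive fields lose nothing against local autoregressive explosiveness, but are strictly suboptimal against a change in slope.

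## 1. Introduction

Many features of a price series that matter for risk management depend on the order in which prices occur. A rally followed by a crash and a crash followed by a rally may visit the same levels and have the same range, yet have very different drawups and drawdowns. A CNN with global pooling scores short stretches of the series and then discards their positions. It is not obvious how much of the order such a network can still use.

Li et al. (2024) linked neural networks to classical detection by writing CUSUM tests as ReLU networks. Xu and Fryzlewicz (2026) carried this approach over to a CNN class that represents or approximates six statistics of a price window. Their constructions for the range, realised volatility and autoregressive explosiveness use filters spanning one or two observations. Those for drawup, drawdown and slope change use filters spanning the entire window, although the networks fitted in their application have short filters. We ask how long the receptive field must be for a CNN to classify typical price paths correctly, and what the best possible error is when it is shorter.

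The view of a pooled CNN as a bag of local patterns is familiar from image classification (Brendel and Bethge, 2019), and Betken et al. (2026) prove central limit theorems for pooled outputs with time series input. Recovering a sequence from its short patterns is known as shotgun assembly. For independent letters, the required pattern length is about $2\log T/\log(1/\rho)$ (Dyer et al., 1994; Arratia et al., 1996; Motahari et al., 2013). The obstruction is an exchange of two segments between repeated patterns (Ukkonen, 1992; Pevzner, 1995), a move also used by Diaconis and Freedman (1980). Labelled lattices are treated by Mossel and Ross (2019), Ding and Liu (2022) and Gaudio et al. (2026). These results concern exact recovery, whose failure does not by itself prevent accurate classification. They also do not cover price levels, which are nonstationary.

A separate literature describes Brownian motion conditioned on its local time (Warren and Yor, 1998; Lupu et al., 2021). The work closest to ours is Aldous (1998), who represents a Brownian excursion with given local time by a coalescent. We adapt his representation and show that it describes exactly the uncertainty left to a CNN with a short receptive field.

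The paper makes three contributions. First, we locate the critical receptive field to within a bounded additive term. Its constant is $3/2$, in place of the constant $2$ for independent letters. Second, we find the limiting risk of the best CNN throughout the range below the threshold, for a general family of classification problems. To our knowledge, no such description of what survives below an assembly threshold was available for random walks. Third, we apply the limit to the directional, slope change and autoregressive problems, and obtain a closed form for the error in identifying the direction of the largest movement.

Section 2 sets out the model and the network classes, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains all proofs.

## 2. Methodology

### 2.1 Price model and classification problems

Let $\mathbf X=(X_1,\ldots,X_T)$ be a window of prices measured in ticks. Put $n=T-1$ and $r_t=X_{t+1}-X_t$. The maximum drawup and drawdown are
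$$D^+(\mathbf X)=\max_{s<t}(X_t-X_s),\qquad D^-(\mathbf X)=\max_{s<t}(X_s-X_t).$$
The larger of the two equals the range.

**Assumption 1.** Under the reference law $\mathbb P_0$, $X_1=0$ and the returns are independent with a common law $p$ on $\mathbb Z$. This law has finite support, mean zero and variance $v^2>0$.

Write $\rho=\sum_yp(y)^2$. Let $W_T\in C[0,1]$ interpolate linearly the values $W_T(t/n)=X_{t+1}/(v\sqrt n)$. Under $\mathbb P_0$ it converges in law to a standard Brownian motion $W$. Each window has a label $Y\in\{0,1\}$.

**Assumption 2.** The joint law satisfies $\mathbb P(\mathbf X=\mathbf x,Y=y)=\mathbb P_0(\mathbf X=\mathbf x)\Lambda_{T,y}(\mathbf x)$. Under $\mathbb P_0$, the triple $(W_T,\Lambda_{T,0},\Lambda_{T,1})$ converges in law to $(W,\Lambda_0,\Lambda_1)$, where $\Lambda_0,\Lambda_1$ are measurable functions of $W$ and $\mathbb E(\Lambda_0+\Lambda_1)=1$.

This covers labels determined by the shape of the path, for which $\Lambda_{T,y}$ is an indicator. It also covers local alternatives, for which $\Lambda_{T,y}$ is the class probability $\pi_y$ times a likelihood ratio.

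### 2.2 CNN classifiers with limited receptive field

We use the architecture in Definition 1 of Xu and Fryzlewicz (2026). Each of several parallel branches applies blocks consisting of an unpadded convolution, the ReLU $\sigma$ and optional local pooling. A pointwise linear layer produces local outputs, whose maxima and sums over time are passed to a fully connected ReLU head.

Suppose a branch has kernel sizes $k_l$, pooling windows $w_l$ and pooling strides $s_l$, with $w_l=s_l=1$ when there is no pooling. Its *receptive field* is $1+\sum_l(k_l+w_l-2)s_1\cdots s_{l-1}$, and its *total stride* is $\prod_ls_l$.

**Definition 1.** Let $\mathcal H(T,K,q)$ contain all such classifiers in which every branch has receptive field at most $K$ and total stride dividing $q$. The numbers of branches, blocks and channels, the head and the weights are arbitrary. Set
$$e_T(K,q)=\inf_{h\in\mathcal H(T,K,q)}\mathbb P\{h(\mathbf X)\ne Y\}.$$

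Throughout, $q$ is fixed, $K=K_T\in\{2,\ldots,T\}$ and $T\to\infty$. Define
$$K^*_T=\frac{3\log T}{2\log(1/\rho)}.$$
We call $K$ *subcritical* if $K-K_T^*\to-\infty$ and *supercritical* if $K-K_T^*\to\infty$. Equivalently, $T^{3/2}\rho^K$ tends to infinity or to zero, respectively.

### 2.3 Summaries of a price path

The *pattern counts* $\mathcal N_{K,q}(\mathbf X)$ record, for every string of at most $K$ prices and every residue class modulo $q$, how often the string starts at a position in that class.

For a continuous path $\omega$ with $\omega(0)=0$ and a mesh $\delta>0$, let $\tau_0=0$ and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|\omega-\omega(\tau_i)|=\delta$. The *skeleton* $\operatorname{sk}_\delta(\omega)=(\omega(\tau_i)/\delta:\tau_i\le1)$ is a nearest neighbour path on $\mathbb Z$. Two skeletons are *equivalent* if, at every level, they have the same numbers of upward steps and of downward steps.

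Finally, let $\ell$ be the continuous occupation density of $W$ on $[0,1]$, and put $O=(\ell(x)\,dx,\,W(1))$. This is the scaling limit of the histogram of prices together with the final price.

## 3. Recovery, indistinguishability and risk limits

### 3.1 Exact recovery above the threshold

The first result removes the architecture from the problem.

**Theorem 1 (Reduction to pattern counts).** *Every classifier in $\mathcal H(T,K,q)$ is a function of $\mathcal N_{K,q}$. On any finite subset of $\mathbb Z^T$, every binary function of $\mathcal N_{K,1}$ agrees with a classifier in $\mathcal H(T,K,1)$.*

Consider a flat window with an upward and a downward unit spike, far from each other and from the ends, at positions congruent modulo $q$. Exchanging the spikes preserves the counts and changes the drawup from one to two. Reproducing the drawup rule on every input therefore requires $K$ of order $T$. Typical paths require much less.

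**Theorem 2 (Recovery of the window).** *Suppose Assumption 1 holds and $K$ is supercritical. With $\mathbb P_0$-probability tending to one, no other window has the same pattern counts $\mathcal N_{K,1}$ as $\mathbf X$.*

The exponent $3/2$ arises because a random walk has about $T^{3/2}$ pairs of times with equal prices. Each pair extends to a repeated pattern with probability about $\rho^K$.

### 3.2 Indistinguishability below the threshold

Once repeats are numerous, however slowly their number grows, they conceal every rearrangement of the skeleton.

**Theorem 3 (Equivalent skeletons are indistinguishable).** *Suppose Assumption 1 holds and $K$ is subcritical. Fix $\delta>0$ and equivalent skeletons $\mathbf a,\mathbf a'$. Under $\mathbb P_0$, the total variation distance between the conditional laws of $\mathcal N_{K,q}(\mathbf X)$ given $\operatorname{sk}_\delta(W_T)=\mathbf a$ and given $\operatorname{sk}_\delta(W_T)=\mathbf a'$ tends to zero.*

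As $\delta\to0$, the information in the equivalence class reduces to $O$. The following construction describes the remaining uncertainty when $W(1)>0$. The other case is its mirror image.

1. Draw $m$ independent levels from the density $\ell$. On each side of zero, sweep the level $x$ inwards, starting a list of length one at each sampled level.
2. Concatenate each ordered pair of current lists on that side at rate $2/\ell(x)$.
3. While $0<x<W(1)$, also remove each list at rate $2/\ell(x)$ and place it at the front of a terminal list, which is initially empty.
4. At zero, arrange the surviving lists from both sides in uniformly random order and append the terminal list.

**Theorem 4 (Conditional law of the path).** *Let $U_{(1)}<\cdots<U_{(m)}$ be uniform order statistics independent of $W$. Given $O$, the vector $(W(U_{(1)}),\ldots,W(U_{(m)}))$ has the law of the list above. Moreover, on $\{W(1)>0\}$,*
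$$\mathbb P(\text{the maximum of }W\text{ precedes its minimum}\mid O)=\frac12\exp\left\{-2\int_0^{W(1)}\frac{dx}{\ell(x)}\right\}.\tag{3.1}$$

Step 2 is the coalescent of Aldous (1998). Steps 3 and 4 account for the free endpoint and the two sides of zero.

### 3.3 Risk limits for the CNN class

We can now state the main result.

**Theorem 5 (Sharp threshold for the optimal risk).** *Under Assumptions 1 and 2,*
$$e_T(K,q)\longrightarrow\begin{cases}\mathbb E\min\{\mathbb E(\Lambda_0\mid O),\,\mathbb E(\Lambda_1\mid O)\},&K\text{ subcritical},\\[2pt]\mathbb E\min\{\Lambda_0,\Lambda_1\},&K\text{ supercritical}.\end{cases}$$
*The second expression is the limit of the Bayes risk.*

Increasing the receptive field from two to any subcritical length thus gives no asymptotic improvement. The first limit is an infimum over all architectures and weights, so neither a larger network nor a larger training sample can lower it.

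### 3.4 Risk limits for classical detection problems

The range is computed exactly with $K=1$ (Xu and Fryzlewicz, 2026, Theorem 1). Deciding whether it was traversed upwards or downwards is harder.

**Theorem 6 (Direction of the largest movement).** *Let $\mathbf X$ have law $\mathbb P_0$ and let $Y=\mathbb I\{D^+(\mathbf X)>D^-(\mathbf X)\}$. Then*
$$e_T(K,q)\longrightarrow\begin{cases}\tfrac32-2\log2=0.1137\ldots,&K\text{ subcritical},\\0,&K\text{ supercritical}.\end{cases}$$
*The subcritical limit is attained by the rule $\mathbb I\{X_T>X_1\}$.*

For the testing problems, fix $\pi_0,\pi_1>0$ and let class zero have law $\mathbb P_0$. In class one, let the conditional law of $r_t$ given the past be proportional to $p(y)e^{\theta_ty}$. Its mean is approximately $v^2\theta_t$.

**Theorem 7 (Drawup, slope change and explosiveness).** *Suppose Assumption 1 holds and $K$ is subcritical.*

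*(a) Let $\mathbf X$ have law $\mathbb P_0$ and let $Y=\mathbb I\{D^+(\mathbf X)>\alpha v\sqrt n\}$ with $\alpha>0$. Then $e_T(K,q)$ has a strictly positive limit. The same holds for $D^-$.*

*(b) Let $v\sqrt n\,\theta_t$ equal $\beta_L$ for $t\le u_0n$ and $\beta_R$ afterwards, where $0<u_0<1$ and $\beta_L\ne\beta_R$. Then the limit of $e_T(K,q)$ strictly exceeds that of the Bayes risk.*

*(c) Let $\theta_t=cX_t/(v^2n)$ with $c>0$, corresponding to an autoregressive coefficient $1+c/n$. Then $e_T(K,q)$ and the Bayes risk have the same limit.*

The contrast between short and long filters in the constructions of Xu and Fryzlewicz (2026) therefore reflects a real difference between the problems. By Theorem 5, however, a logarithmic receptive field already removes the losses in (a) and (b).

## 4. Conclusion

For random walk prices on a tick grid, the information available to a globally pooled CNN changes abruptly at receptive field $K_T^*$. Below this length, all that the network can learn about the large scale path is its occupation measure and endpoint. Above it, the network can learn the path itself.

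The results are asymptotic and concern the best network in the class, so they do not assess any fitted model at a given window length. The grid is essential for a bound that allows networks of unlimited size, since patterns of length two determine a path whose prices are all distinct. We have not determined the risk when $K-K_T^*$ stays bounded. Returns with infinite variance and strides growing with $T$ also remain open.

---

# Supplementary material

Section S.1 gives two lemmas and Section S.2 proves Theorems 1–7. Unless stated otherwise, we work under $\mathbb P_0$ and extend $S_t=X_{t+1}$ to an infinite walk. Constants $C$ depend only on $p$ and $q$.

Almost surely, $W$ crosses each grid level immediately after reaching it, and no skeleton time equals one. The skeleton is therefore locally constant, and its times are continuous, at almost every Brownian path. In particular, $\operatorname{sk}_\delta(W_T)$ converges in law jointly with $W_T$. As it takes countably many values, its law also converges in total variation.

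## S.1 Auxiliary results

The *exit list* of a skeleton at level $j$ is the sequence of directions of its steps from $j$. If $j$ is not the final level, the last entry must point towards the final level. All other entries, including every entry at the final level, are called *free*. The first lemma is a special case of the classical enumeration of paths with given transition counts (Whittle, 1955).

**Lemma S.1.** *Equivalent skeletons are connected by exchanges of two consecutive excursions from a level. Under the uniform law on an equivalence class, the free parts of the exit lists are independent uniform shuffles. Given its class, $\operatorname{sk}_\delta(W)$ has this uniform law.*

*Proof.* The class determines the final level, and the exit lists determine the skeleton. Every free entry at $j$ starts a complete excursion from $j$. Consecutive excursions in opposite directions share no level other than $j$. Exchanging them therefore transposes two adjacent free entries at $j$ and changes no other list. These transpositions generate all orderings of the free entries, which proves the first two claims. By symmetry, each skeleton with $\nu$ steps has Brownian probability $2^{-\nu}\mathbb P(\tau_\nu\le1<\tau_{\nu+1})>0$, which proves the third. ∎

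The walk $(S_{qt})_{t\ge0}$ is irreducible and recurrent on a subgroup $g\mathbb Z$. A *visit* to $x$ means a time $t\in q\mathbb Z$ with $S_t=x$. Fix an integer $h\ge1$. For $x\in\{g,2g,\ldots,hg\}$ and $1\le i\le h$, let $s(x,i)$ be the $i$th visit to $x$. Let $\Gamma(s)$ be the string of $K$ increments following time $s$. Primes refer to an independent copy of the walk.

**Lemma S.2.** *(i) For $t\geq1$, $\mathbb P\{s(x,i)>t\}\le Ch/\sqrt t$.*

*(ii) Let $Q$ count the triples $(x,i,j)$ with $\Gamma(s(x,i))=\Gamma'(s'(x,j))$, and put $\mu=h^3\rho^K$. Then $\mathbb EQ=\mu$ and*
$$\operatorname{Var}(Q/\mu)\le\frac C\mu+\frac{4K}{\sqrt{h\mu}}.$$

*Proof.* (i) The return time of a centred lattice walk with finite variance has tail $O(t^{-1/2})$ (Spitzer, 1976, Section 32). So does the passage time from $0$ to $g$, since with positive probability the walk visits $-g$ before returning to $0$. The time $s(x,i)$ is bounded by a sum of at most $2h$ such times. Truncate each at $t$ and apply Markov's inequality.

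(ii) The mean follows from the strong Markov property. Write $p(\gamma)$ for the probability of a string $\gamma$. For finite stopping times $s,\bar s$, splitting according to which comes first gives
$$\mathbb P\{|\bar s-s|\ge K,\ \Gamma(s)=\gamma,\ \Gamma(\bar s)=\bar\gamma\}\le p(\gamma)p(\bar\gamma).\tag{S.1}$$
Now $Q^2$ counts ordered pairs of matches, at times $(s,s')$ and $(s+d,s'+d')$ say. There are three cases.

If $|d|,|d'|\ge K$, applying (S.1) to both walks bounds the expected number of pairs by $\mu^2$.

Suppose $|d|<K\le|d'|$. Condition on $S$ and apply (S.1) to $S'$. For given indices, the probability is at most
$$p(\Gamma(s))\,p(\Gamma(s+d))\le\tfrac12\{p(\Gamma(s))^2+p(\Gamma(s+d))^2\}.$$
Each of the $h^2$ times $s$ has fewer than $2K$ partners with $|d|<K$, and there are $h^2$ choices of the two visit numbers in $S'$. Since $\sum_\gamma p(\gamma)^3\le\rho^{3K/2}$, this case and its mirror image contribute at most $4Kh^4\rho^{3K/2}=4K\mu^{3/2}h^{-1/2}$.

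Suppose $|d|,|d'|<K$. A pair is determined by its first member and $(d,d')$. At the cost of a factor four, assume $d\ge|d'|$. Condition on $S'$ and on $S$ up to time $s+K$. This decides the first match, while the second prescribes $d$ further increments of $S$. With $p_*=\max_yp(y)<1$, the contribution is at most $4\mu\sum_{d\ge0}(2d+1)p_*^d\le C\mu$. Adding the three bounds gives the result. ∎

## S.2 Proofs of the main results

### S.2.1 Proof of Theorem 1 (pattern counts)

Consider a branch with receptive field $R$ and total stride $s$. By induction over its blocks, each local output is a fixed function of $(X_t,\ldots,X_{t+R-1})$, evaluated once for every $t\equiv1\pmod s$ with $1\le t\le T-R+1$. Its maximum and sum are determined by $\mathcal N_{K,q}$ when $R\le K$ and $s$ divides $q$.

Conversely, for each $j\le K$ take a branch with kernel size $j$. A filter with weights $1,M,\ldots,M^{j-1}$, for a large integer $M$, gives distinct integer codes $y$ to the finitely many possible strings. For integers $y,c$,
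$$\mathbb I\{y=c\}=\sigma(y-c+1)-2\sigma(y-c)+\sigma(y-c-1).$$
Three channels per string, followed by sum pooling, thus compute $\mathcal N_{K,1}$. The same coding and identity let a head with one hidden layer assign any label to each possible vector of counts. ∎

### S.2.2 Proof of Theorem 2 (recovery)

Put $m=K-2$ and $V_t=(X_t,\ldots,X_{t+m})$. We first bound $\mathbb P(V_t=V_{t+d})$.

If $d\ge m$, two disjoint blocks of $m$ returns must agree, and the $d-m$ returns between them must have a prescribed sum. By the local limit theorem, the probability is at most $C\rho^m(d-m+1)^{-1/2}$. If $m/2<d<m$, a block of $m+d$ returns must have period $d$, with at least two members in each residue class. Since $\sum_yp(y)^j\le\rho^{j/2}$ for $j\ge2$, the probability is at most $\rho^{3m/4}$.

The probability of any repeat at a lag greater than $m/2$ is therefore at most
$$CT^{3/2}\rho^m+(m\rho^{m/12})(T^{3/2}\rho^m)^{2/3}\longrightarrow0.$$
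Assume there is no such repeat.

Regard the $t$th pattern of length $K$ as an edge from $V_t$ to $V_{t+1}$. The counts determine $V_1$, by removing the heads of all edges from the multiset of all $V_t$. Suppose another window has the same counts, and first differs from $\mathbf X$ at its $t$th edge. This edge must be edge $t'$ of $\mathbf X$ for some $t'>t$. Hence $V_t=V_{t'}$ and $d=t'-t\le m/2$. With $i=t'+m+1$, we also have $X_i\ne X_{i-d}$.

Suppose that $V_b=V_{b+d'}$ for some $b\le t'<b+d'$. Then $d'\le m/2$, and $\mathbf X$ has period $d'$ on $[t',i]$ and period $d$ on $[t,i-1]$. Since $i-d-d'>t'$,
$$X_i=X_{i-d'}=X_{i-d'-d}=X_{i-d},$$
a contradiction. The sets $\{V_b:b\le t'\}$ and $\{V_b:b>t'\}$ are thus disjoint. No edge leads from the second to the first, and exactly $t'$ edges start in the first. The other window enters the second set at its $t$th edge, so it uses only $t<t'$ of these edges. This contradicts equality of the counts. ∎

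### S.2.3 Proof of Theorem 3 (indistinguishability)

Write $I_{\mathbf a}=\mathbb I\{\operatorname{sk}_\delta(W_T)=\mathbf a\}$. The means of $I_{\mathbf a}$ and $I_{\mathbf a'}$ have the same positive limit. It suffices to prove
$$\sup_f|\mathbb E_0(fI_{\mathbf a})-\mathbb E_0(fI_{\mathbf a'})|\to0,\tag{S.2}$$
where, here and below, $f$ ranges over functions of $\mathcal N_{K,q}$ with $|f|\le1$.

Choose $h=\lceil\sqrt T(T^{3/2}\rho^K)^{-1/6}\rceil$. Then $T^{1/4}\le h=o(\sqrt T)$ and $\mu\to\infty$. Also $K=O(\log T)$, so the variance in Lemma S.2 tends to zero.

*Step 1: an exact identity.* Suppose first that $\mathbf a$ is at the same level $j$ at indices $i_1<i_2<i_3<i_4$, and that $\mathbf a'$ results from exchanging the loops $[i_1,i_2]$ and $[i_3,i_4]$. The corresponding indices for $\mathbf a'$ are $i_1,\ i_1+i_4-i_3,\ i_1+i_4-i_2,\ i_4$.

Let $\Delta=\delta v\sqrt n$, and let $\tau_i$ now denote the skeleton times of the interpolated walk $S$ at mesh $\Delta$. Let $z\in g\mathbb Z$ be nearest to $j\Delta$, and let $u_l$ be the first visit to $z$ at or after $\tau_{i_l}$. For
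$$\xi=(x,y,m_1,\ldots,m_4)\in\{g,\ldots,hg\}^2\times\{1,\ldots,h\}^4,$$
let $s_l$ be the $m_l$th visit after $u_l$ to $z+x$ when $l=1,3$, and to $z+y$ when $l=2,4$. Let $G_{\mathbf a}(\xi)$ be the event that

1. $I_{\mathbf a}=1$ and $s_4+K\le n$;
2. the walk stays within $\Delta/2$ of $z$ on each interval $[\tau_{i_l},s_l+K]$;
3. $\Gamma(s_1)=\Gamma(s_3)$ and $\Gamma(s_2)=\Gamma(s_4)$.

For large $T$, condition 2 implies $s_l+K<\tau_{i_l+1}$. On $G_{\mathbf a}(\xi)$, reassemble the path in the order
$$[0,s_1],\quad[s_3,s_4],\quad[s_2,s_3],\quad[s_1,s_2],\quad[s_4,n].$$
The levels agree at the joins. The increments are only permuted, so the probability of the path is unchanged. Every piece moves by a multiple of $q$, and by condition 3 each of the first four is followed by the same $K$ increments as before. Hence $\mathcal N_{K,q}$ is unchanged.

At every cut, the most recent skeleton level is $j$, so the new skeleton is $\mathbf a'$. The four stretches in condition 2 reappear intact, in the order $1,4,3,2$. The new path thus lies in $G_{\mathbf a'}(\xi^*)$, where $\xi^*$ interchanges $m_2$ and $m_4$. Repeating the operation restores the original path, so it is a bijection between the two events. Consequently,
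$$\mathbb E_0(f\Phi_{\mathbf a})=\mathbb E_0(f\Phi_{\mathbf a'}),\qquad\text{where }\ \Phi_{\mathbf a}=\mu^{-2}\sum_\xi\mathbb I\{G_{\mathbf a}(\xi)\}.\tag{S.3}$$

*Step 2: $\mathbb E_0|\Phi_{\mathbf a}-I_{\mathbf a}|\to0$.* Define four successive segments of the walk. Segment $l$ begins at the first visit to $z$ that precedes neither $\tau_{i_l}$ nor the end of the previous segment. It ends at the first integer time at which the distance from $z$ exceeds $\Delta/2$. Continue each segment with fresh increments. By the strong Markov property, this gives four independent walks $S^{(1)},\ldots,S^{(4)}$ started at $z$.

Let $E$ be the event that $I_{\mathbf a}=1$ and the walk stays within $\Delta/2$ of $z$ on each $[\tau_{i_l},u_l]$. On $E$, for large $T$, segment $l$ begins at $u_l$.

Put $t_T=h\sqrt T=o(T)$. Let $H$ be the event that $E$ holds, $u_4+2t_T\le n$, and every $S^{(l)}$ stays within $\Delta/2$ of $z$ up to time $2t_T$. Then $\mathbb P(I_{\mathbf a}=1,H^c)\to0$, for three reasons. On $\{I_{\mathbf a}=1\}$, the delays $u_l-\tau_{i_l}$ are tight by recurrence, because the walk starts a bounded distance from $z$. The limit law of $\tau_{i_4}/n$ has no atom at one. Finally, a walk moves $o(\sqrt T)$ in probability over time $2t_T$.

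Define the visits specified by $\xi$ within the independent walks $S^{(l)}$. Let $M_\xi$ indicate that both matches in condition 3 hold there, and let $J_\xi$ indicate that all four visits occur by time $t_T$. For large $T$,
$$\mathbb I_H\,J_\xi M_\xi\le\mathbb I\{G_{\mathbf a}(\xi)\}\le I_{\mathbf a}M_\xi.$$
The variable $\mu^{-2}\sum_\xi M_\xi$ is a product of two independent copies of $Q/\mu$, so it tends to one in $L^2$. The increments following the four visits are independent of the visit times. Lemma S.2(i) therefore gives
$$\mu^{-2}\sum_\xi\mathbb E\{(1-J_\xi)M_\xi\}\le Ch/\sqrt{t_T}\to0.$$
This proves the claim. It applies equally to $\mathbf a'$, so (S.3) yields (S.2) for the exchanges in Step 1.

*Step 3: consecutive excursions.* Now let $\mathbf a'$ result from exchanging two consecutive excursions from level $j$. For an integer $M\ge2$, the skeleton at mesh $\delta/M$ determines that at mesh $\delta$. In a fine skeleton lying over $\mathbf a$, let $i_1<i_2<i_4$ be the indices corresponding to the start, junction and end of the two excursions.

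Call the fine skeleton *good* if, after $i_2$, it returns to $Mj$ before moving a distance $M$. Let $i_3$ be the index of this first return. Exchanging $[i_1,i_2]$ and $[i_3,i_4]$ is a bijection from good skeletons over $\mathbf a$ to good skeletons over $\mathbf a'$, and Steps 1 and 2 apply to each pair.

By gambler's ruin, the fine skeletons over $\mathbf a$ that are not good have Brownian probability at most $1/M$, and likewise for $\mathbf a'$. Summing over fine skeletons and using tightness bounds the upper limit in (S.2) by $2/M$. Let $M\to\infty$. Lemma S.1 then extends (S.2) to all equivalent pairs. ∎

### S.2.4 Proof of Theorem 4 (conditional law)

For bounded continuous $\varphi:\mathbb R^m\to\mathbb R$, put $F_\varphi(\omega)=\mathbb E\,\varphi(\omega(U_{(1)}),\ldots,\omega(U_{(m)}))$.

Call each step of a skeleton away from zero a *vertex*, located at the level where the step ends. Sample $m$ vertices independently and uniformly, and list their levels, multiplied by $\delta$, in temporal order. Let $\psi_\delta(\mathbf a)$ be the mean of $\varphi$ at this list, or zero if $\mathbf a$ has no steps. Let $\bar\psi_\delta$ be the average of $\psi_\delta$ over the equivalence class. We shall show that, in $L^1$ as $\delta\to0$,
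$$\psi_\delta(\operatorname{sk}_\delta W)\to F_\varphi(W),\qquad\bar\psi_\delta(\operatorname{sk}_\delta W)\to\mathbb E\{F_\varphi(W)\mid O\}.\tag{S.4}$$

The first $i$ steps contain $(i+|a_i|)/2$ vertices. Also $\max_{i\le2\delta^{-2}}|\tau_i-i\delta^2|\to0$ in probability, by the law of large numbers. The time of a sampled vertex is thus asymptotically uniform given $W$, which proves the first limit.

For the second, we use the tree encoding of a walk (Harris, 1952). Condition on the class, and suppose that the final level $e$ is positive. Let $Z_j$ be the number of vertices at level $j$. For $j\ge1$, the parent of a vertex at level $j+1$ is the most recent vertex at level $j$. Temporal order is then depth first order. The last vertex at each level $1,\ldots,e$ is called *terminal*, and all other vertices are *ordinary*. A terminal vertex above level one is the last child of the terminal vertex below it.

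The free part of the exit list at $j\ge1$ has $Z_j-1$ inward entries and one outward entry for each ordinary vertex at $j+1$. The inward entries separate the children of successive parents. Suppose that $r$ labelled ancestors form a uniform sample without replacement from the ordinary vertices at $j+1$. By Lemma S.1, their arrangement among the parents is uniform over the $Z_j(Z_j+1)\cdots(Z_j+r-1)$ ways of placing $r$ items in $Z_j$ ordered lists. This law is invariant under permutations of the parents. Given the mergers, the ordinary parents therefore again form a uniform sample.

The lists of sampled descendants thus evolve towards zero as a Markov chain. Each ordered pair is concatenated with probability $Z_j^{-1}+O(Z_j^{-2})$. When $j\le e$, each list joins the front of the terminal list with probability of the same form. All other changes have probability $O(Z_j^{-2})$. A newly sampled vertex starts its own list, except with probability $O(Z_j^{-1})$. The negative side behaves in the same way, without terminal vertices. At zero, the uniform shuffle puts the ordinary lists in uniformly random order, ahead of the terminal list.

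We now use two published facts, both holding almost surely. First, $2\delta$ times the number of upcrossings of $[x,x+\delta]$ converges to $\ell(x)$ uniformly in $x$ (Chacon et al., 1981). Second, $\ell$ is positive on $(\min W,\max W)$, by Ray's theorem (Mörters and Peres, 2010, Chapter 6).

It follows that the sampled levels have limiting density $\ell$, and that $Z_j^{-1}=2\delta\{1+o(1)\}/\ell(j\delta)$ uniformly on compact subintervals of $(\min W,\max W)$. For almost every choice of sampled levels, the chain runs within such a subinterval. It has finitely many states, so its products of transition matrices converge to the transition probabilities of the construction in Section 3.2. Hence $\bar\psi_\delta(\operatorname{sk}_\delta W)$ converges almost surely to the mean $A_\varphi(O)$ of $\varphi$ under that construction.

To identify this limit, let $O_\delta$ consist of the empirical law of the rescaled vertex levels and $\delta e$. It is a function of the class and tends to $O$ in probability. For bounded continuous $b$,
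$$\mathbb E\{b(O)F_\varphi(W)\}=\lim\mathbb E\{b(O_\delta)\psi_\delta\}=\lim\mathbb E\{b(O_\delta)\bar\psi_\delta\}=\mathbb E\{b(O)A_\varphi(O)\}.$$
This proves (S.4) and the first assertion.

For (3.1), let $\psi_\delta$ instead be the probability that a uniform vertex at the highest level precedes a uniform vertex at the lowest level. The Brownian extrema are attained at unique times, so $\psi_\delta$ tends to the indicator that the maximum comes first. For small $\delta$, the highest level exceeds $e$ and the lowest is negative. The upper vertex can come first only if its ancestral line avoids all terminal vertices, and it then does so with probability $1/2$. Thus
$$\bar\psi_\delta=\frac12\prod_{j=1}^e(1-Z_j^{-1})\longrightarrow\frac12\exp\left\{-2\int_0^{W(1)}\frac{dx}{\ell(x)}\right\}.$$
The same identification gives (3.1). ∎

### S.2.5 Proof of Theorem 5 (optimal risk)

Put $F_T=\Lambda_{T,1}-\Lambda_{T,0}$ and $F=\Lambda_1-\Lambda_0$. The nonnegative variables $\Lambda_{T,0}+\Lambda_{T,1}$ have mean one, as does their limit, so they are uniformly integrable.

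In the supercritical case, Theorems 1 and 2 give a CNN that agrees with the Bayes rule outside an event of vanishing $\mathbb P_0$-probability. Uniform integrability shows that this event also has vanishing $\mathbb P$-probability, and that the Bayes risk $\mathbb E_0\min(\Lambda_{T,0},\Lambda_{T,1})$ has the stated limit.

Now let $K$ be subcritical. A classifier $h$ has error $\frac12-\frac12\mathbb E_0\{(2h-1)F_T\}$, and the asserted limit equals $\frac12-\frac12\mathbb E|\mathbb E(F\mid O)|$.

The span of the functionals $F_\varphi$ is an algebra, because two independent uniform samples can be merged into one. It contains the constants and the integrals $\int_0^1t^{m-1}\arctan\omega(t)\,dt$, which generate the Borel sets of $C[0,1]$. It is therefore dense in $L^1$ of Wiener measure. Given $\epsilon>0$, choose $\tilde F$ in this span with $\mathbb E|F-\tilde F(W)|<\epsilon$, and extend $\psi_\delta,\bar\psi_\delta$ to $\tilde F$ by linearity.

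Each equivalence class is finite, and $\psi_\delta-\bar\psi_\delta$ sums to zero over it. By (S.2) and tightness,
$$\sup_f\left|\mathbb E_0\{f\cdot(\psi_\delta-\bar\psi_\delta)(\operatorname{sk}_\delta W_T)\}\right|\to0.$$
Joint convergence and uniform integrability now give
$$\limsup_{T\to\infty}\,\sup_f\mathbb E_0(fF_T)\le\epsilon+\mathbb E|\tilde F(W)-\psi_\delta(\operatorname{sk}_\delta W)|+\mathbb E|\bar\psi_\delta(\operatorname{sk}_\delta W)|.$$
By (S.4), the limit of the right side as $\delta\to0$ is at most $2\epsilon+\mathbb E|\mathbb E(F\mid O)|$. With Theorem 1, this proves the lower bound on the risk.

Conversely, let $O_T$ consist of the rescaled empirical law of the prices and the rescaled final price. It is a function of $\mathcal N_{2,1}$, and $(O_T,F_T)$ converges in law to $(O,F)$. Thus $\mathbb E_0\{b(O_T)F_T\}\to\mathbb E\{b(O)F\}$ for continuous $b$ with $|b|\le1$. The supremum of these limits is $\mathbb E|\mathbb E(F\mid O)|$. The sign of $\mathbb E_0(F_T\mid O_T)$ does at least as well as any such $b$, and Theorem 1 realises it with receptive field two. ∎

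### S.2.6 Proof of Theorem 6 (direction)

Almost surely $D^+(W)\ne D^-(W)$, and $D^+(W)$ is the larger exactly when the minimum precedes the maximum. Assumption 2 follows from the continuous mapping theorem. The probability in (3.1) is below $1/2$, so the best rule based on $O$ is $\mathbb I\{W(1)>0\}$. Its error is $2I$, where $I$ is the probability that $W(1)>0$ and the maximum comes first.

By scaling, we may replace time one by an independent exponential time $\zeta$ of rate $1/2$. Salminen and Vallois (2007) also study these extrema at exponential times. For $b,c\in\{\epsilon,2\epsilon,\ldots\}$ and $r=b+c$, consider the event that, before $\zeta$, the path does the following in turn:

1. it hits $c$ before $-b$;
2. it hits $-b$ before $c+\epsilon$;
3. it stays in $(-b-\epsilon,c)$ until $\zeta$ and ends above zero.

The strong Markov property and the standard exit and Green function formulae give this event probability
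$$\frac{\sinh b}{\sinh r}\cdot\frac{\sinh\epsilon}{\sinh(r+\epsilon)}\cdot\frac{\sinh\epsilon\,(\cosh c-1)}{\sinh(r+\epsilon)}.$$
These events are disjoint. By uniqueness of the extrema, the indicator of their union converges to that of the event defining $I$ as $\epsilon\to0$. Hence
$$\begin{aligned}2I&=2\int_0^\infty\!\!\int_0^\infty\frac{\sinh b\,(\cosh c-1)}{\sinh^3(b+c)}\,db\,dc=\int_0^\infty\left\{\frac r{\sinh^2r}-\frac{2(\cosh r-1)}{\sinh^3r}\right\}dr\\&=\left[\log\frac{\sinh r}{\tanh(r/2)}-r\coth r+\tfrac12\tanh^2(r/2)\right]_0^\infty=\tfrac32-2\log2.\end{aligned}$$
Theorem 5 gives both limits. ∎

### S.2.7 Proof of Theorem 7 (drawup, slope change and explosiveness)

In (a), Assumption 2 holds because $D^+(W)$ has the continuous law of $\max|W|$. In (b) and (c), the log likelihood ratio is
$$\sum_t\theta_tr_t-\tfrac12v^2\sum_t\theta_t^2+o_{\mathbb P}(1).$$
Using $2\sum_tX_tr_t=X_T^2-\sum_tr_t^2$ in (c), the respective limits are
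$$(\beta_L-\beta_R)W(u_0)+\beta_RW(1)-\tfrac12\{\beta_L^2u_0+\beta_R^2(1-u_0)\}$$
and
$$\tfrac c2\{W(1)^2-1\}-\tfrac{c^2}2\int x^2\ell(x)\,dx.$$
Their exponentials are Girsanov densities with mean one, so Assumption 2 holds. The second is a function of $O$, which proves (c).

In (a) and (b), $F\ne0$ almost surely. The two limits in Theorem 5 agree only if $\mathbb E|\mathbb E(F\mid O)|=\mathbb E|F|$, which forces the sign of $F$ to be a function of $O$.

Let $\Theta$ reverse a path in time up to its last zero $t_0$. Given $t_0$ and the later path, the earlier part of $W$ is a Brownian bridge. Thus $\Theta$ preserves Wiener measure, and it also preserves $O$. It is continuous at any piecewise linear path that changes sign at its last zero. Since Wiener measure has full support, it suffices to find such a path $\omega$ for which $F$ has opposite signs on neighbourhoods of $\omega$ and $\Theta\omega$.

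For (a), let $\omega$ pass linearly through $0,\ 0.6\alpha,\ -0.6\alpha,\ 0.1\alpha$. Then $D^+(\omega)=0.7\alpha$ and $D^+(\Theta\omega)=1.2\alpha$. The path $-\omega$ serves for the drawdown.

For (b), choose $t_0\in(u_0,1)$ with $t_0\ne2u_0$. Take $\omega(1)=1$, $\omega(u_0)=M$ and $\omega(t_0-u_0)=-M$. Then $\Theta\omega(u_0)=-M$. For large $M$, the limiting log likelihood ratios at $\omega$ and $\Theta\omega$ lie strictly on opposite sides of $\log(\pi_0/\pi_1)$. ∎
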